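# The Last Iterate of Lagrangian Splitting: Finite Dimension Improves the Exponent, but Exponentially Little

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Lagrangian gap, measured at a saddle point, of the last iterate of the Lagrangian penalization scheme of Molinari and Peypouquet, with constant admissible step sizes and exact proximal steps. The averaged and the best iterates are known to achieve the rate $1/k$. For the last iterate, the worst-case rate in Hilbert spaces is $k^{-1/2}$. We prove that, when the primal-dual space has dimension $n$, it improves to $k^{-1/2-\eta_n}$, where $\eta_n=(6n)^{-3n-3}$. The bound is uniform over all convex problems of the class and needs no error bound. We also prove that the gain in the exponent is at most exponentially small in $n$, by means of polyhedral problems that depend on $k$. Two linear equations already suffice for a gap of order $k^{-3/4}$. The upper bound follows from an estimate that holds for every averaged nonexpansive map of $\mathbb R^n$ with a fixed point. Both bounds carry over to the Douglas–Rachford and Chambolle–Pock methods.

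**Keywords** Convex programming · Lagrange multipliers · Last iterate · Nonexpansive maps · Penalization

**Mathematics Subject Classification** 47H09 · 49M37 · 90C25

## 1 Introduction

The subject of this paper is the speed at which primal-dual splitting methods reduce the *Lagrangian gap*
$$D^{\bar w}(u)=\mathcal L(u,\bar v)-\mathcal L(\bar u,\bar v),$$
where $\bar w=(\bar u,\bar v)$ is a saddle point of the Lagrangian $\mathcal L$. This quantity is a Bregman divergence of the objective, and it reduces to the objective error when the multiplier vanishes. It is also a standard error measure in regularization theory [1,2].

Molinari and Peypouquet [3], building on [4,5], introduced a Lagrangian penalization splitting algorithm (LaPSA). They proved that its gap is $\mathcal O(1/k)$ at the averaged iterate and $o(1/k)$ at the best one. They found it surprising that a method with no descent property should match the rate of descent methods, and they proposed the Bregman interpretation of the gap as a topic for further study. However, a descent method achieves this rate at its *last* iterate, whereas selecting the best iterate of LaPSA requires knowing $\bar v$. We ask how far the analogy goes.

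For last iterates, the existing theory is organized around the exponent $1/2$. The residual of the proximal point algorithm is $\mathcal O(k^{-1/2})$ [6]. Davis and Yin [7] and Davis [8] obtained $o(k^{-1/2})$ bounds for objective errors and primal-dual gaps of many splitting schemes, and [7] contains infinite-dimensional examples of sharpness. See also [9,10] for the extragradient method and [11] for recent work on Douglas–Rachford splitting. For residuals, a bound on the dimension does not improve the worst-case exponent, because a slow rotation of the plane is already extremal [12]. A related phenomenon for the alternating direction method is described in [13]. But the Lagrangian gap vanishes identically along such a rotation. To our knowledge, its worst-case behavior in a given dimension has not been studied, and no uniform bound better than $k^{-1/2}$ was available.

We show that the right exponent in a fixed large dimension is neither $1$ nor $1/2$. For constant admissible step sizes and exact computations, the best exponent that is valid uniformly over problems with an $n$-dimensional primal-dual space lies between
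$$\tfrac12+e^{-\mathcal O(n\log n)}\qquad\text{and}\qquad \tfrac12+e^{-\Omega(n)}.$$
The proofs rest on three ideas:

– *Recurrence below the diffusive scale.* For some large $l$, the iterates $w_{k-l}$ and $w_k$ are much closer than $\sqrt{l/k}$. Recurrence is classical in the qualitative theory of contraction semigroups [14], but volume counting alone does not reach this scale. We obtain it by adapting Gromov's short basis argument [15] to the return vectors of an orbit.

– *Transport of regularity.* At most times, an orbit is almost straight over many steps. A close return carries this property to the prescribed time $k$, and forces the $k$th step to be almost orthogonal to $w_k-\bar w$.

– *A frequency cascade.* Oscillations of different frequencies can combine so that a multiplier suddenly reaches a new extreme value, which produces a large gap. The algorithm damps high frequencies, but a convex objective can regenerate them just before they are needed. A fixed number of extra variables then halves the possible gain in the exponent.

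Section 2 states and proves the results for convex optimization. Section 3 treats monotone inclusions and averaged maps, and Sect. 4 treats two other methods. Open questions are listed in Sect. 5. Three appendices contain the technical parts.

## 2 Potential Setting

Let $X,Y,Z$ be real Hilbert spaces, and let $A:X\to Z$ and $B:Y\to Z$ be bounded and linear. Let $f:X\to\mathbb R$ be convex with an $L$-Lipschitz gradient, where $L>0$. Let $g:Y\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower-semicontinuous. Let $p:Z\to\mathbb R_+$ be convex and $L_p$-Lipschitz, and write $C=p^{-1}(0)$. We consider the problem
$$\min\{f(x)+g(y):Ax+By\in C\}.\tag{1}$$
With $u=(x,y,z)$ and $v=(\mu,\nu)$, its Lagrangian is
$$\mathcal L(u,v)=f(x)+g(y)+\langle\mu,Ax+By-z\rangle+\nu p(z).$$
We denote by $\mathcal S$ the set of saddle points $\bar w=(\bar u,\bar v)$. These are the points such that $A\bar x+B\bar y=\bar z\in C$, $\bar\nu\ge0$, and $\bar u$ minimizes $\mathcal L(\cdot,\bar v)$. We assume $\mathcal S\neq\emptyset$.

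### 2.1 The Algorithm and the Main Results

Fix $\lambda,\gamma,\delta>0$. The primal-dual space $W=X\times Y\times Z\times Z\times\mathbb R$ carries the norm
$$\|w\|^2=\|u\|^2+\gamma^{-1}\|\mu\|^2+\delta^{-1}\nu^2,\qquad \|u\|^2=\|x\|^2+\|y\|^2+\|z\|^2 .$$

**LaPSA** [3]. Given $w_0\in W$ with $\nu_0\ge0$, compute for $k\ge0$:

(A) $\tilde\mu_{k+1}=\mu_k+\gamma\lambda(Ax_k+By_k-z_k)$ and $\tilde\nu_{k+1}=\nu_k+\delta\lambda p(z_k)$;

(B) $x_{k+1}=x_k-\lambda(\nabla f(x_k)+A^*\tilde\mu_{k+1})$, $\ y_{k+1}=\operatorname{prox}_{\lambda g}(y_k-\lambda B^*\tilde\mu_{k+1})$ and $z_{k+1}=\operatorname{prox}_{\lambda\tilde\nu_{k+1}p}(z_k+\lambda\tilde\mu_{k+1})$;

(C) $\mu_{k+1}=\mu_k+\gamma\lambda(Ax_{k+1}+By_{k+1}-z_{k+1})$ and $\nu_{k+1}=\nu_k+\delta\lambda p(z_{k+1})$.

**Hypothesis (H):** There is $\varrho\in(0,1)$ such that, for all $u=(x,y,z)$,
$$\lambda L\|x\|^2+\lambda^2\gamma\|Ax+By-z\|^2+\lambda^2\delta L_p^2\|z\|^2\le\varrho\|u\|^2 .$$

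This holds whenever the coefficients in the basic estimate [3, Lemma 2.1] are positive. Set
$$\eta_n=(6n)^{-3n-3},\qquad \theta_m=\min\Big\{\frac1{2m},\,2^{-m/52}\Big\}.$$

**Theorem 2.1** *Let Hypothesis* **(H)** *hold, let $\bar w\in\mathcal S$, and write $R=\|w_0-\bar w\|$. There is a constant $c$, depending only on $\varrho$, such that:*

(i) *$D^{\bar w}(u_k)\le c\lambda^{-1}R^2k^{-1/2}$ for all $k\ge1$, and $D^{\bar w}(u_k)=o(k^{-1/2})$;*

(ii) *if $\dim W=n<\infty$, then $D^{\bar w}(u_k)\le c\lambda^{-1}R^2k^{-1/2-\eta_n}$ for all $k\ge1$.*

Call problem (1) *elementary* if $X=\{0\}$, $\|B\|\le1$ and $p=\|\cdot\|$. It then reads $\min\{g(y):By=0\}$. Every elementary problem satisfies **(H)** if $\lambda^2(2\gamma+\delta)<1$.

**Theorem 2.2** *Fix $\lambda,\gamma,\delta>0$ with $\lambda^2(2\gamma+\delta)<1$.*

(i) *For each $m\ge2$, there is $c_m>0$ with the following property. For every $k\ge1$, there are an elementary problem with $Y=\mathbb R^{m+1}$, $Z=\mathbb R^m$ and $g$ polyhedral, a starting point $w_0$, and $\bar w\in\mathcal S$ such that*
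$$D^{\bar w}(u_k)\ge c_m\|w_0-\bar w\|^2\,k^{-1/2-\theta_m}>0 .$$

(ii) *If $m$ is allowed to depend on $k$, the same holds with the lower bound $c\|w_0-\bar w\|^2k^{-1/2}$, where $c>0$ is independent of $k$.*

(iii) *For each positive sequence $\omega_k\to0$, there are an elementary problem with $Y=Z=\ell^2$, a starting point, and $\bar w\in\mathcal S$ such that $\limsup_k\sqrt k\,D^{\bar w}(u_k)/\omega_k=+\infty$.*

*In all these problems, the primal solution is unique, and $\bar\mu=0$ at every saddle point. Moreover, $D^{\bar w}(u_k)$ equals the objective error, whichever $\bar w\in\mathcal S$ is used.*

In (i), we have $\dim W=3m+2$. Together with Theorem 2.1, this gives the range of exponents announced in the introduction.

**Remark 1** Replacing $\bar\nu$ by $\bar\nu+\sqrt\delta R$ gives another saddle point, at distance at most $2R$ from $w_0$. Hence, in dimension $n$,
$$p(z_k)\le4c\lambda^{-1}\delta^{-1/2}R\,k^{-1/2-\eta_n}.$$
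The linear constraint enjoys no such improvement. Indeed, formula (9) below, with $\vartheta=k^{-1/2}$, no force and a suitable phase, gives $\|By_k-z_k\|$ of order $k^{-1/2}$ with $Y=Z=\mathbb R$.

### 2.2 Convergence Analysis

Given a sequence $(w_k)$ and a point $\bar w$ in a Hilbert space, write
$$d_k=w_{k+1}-w_k,\qquad\Delta_k=\|w_k-\bar w\|^2-\|w_{k+1}-\bar w\|^2 .$$

**Definition 2.1** Let $\kappa\ge1$. The sequence $(w_k)$ is *$\kappa$-regular relative to $\bar w$* if there are vectors $\pi_1,\pi_2,\dots$ and a vector $a$ with $\|a\|\le1$ such that:

(R1) $\|d_k\|^2+\|\pi_{k+1}\|^2\le\kappa\Delta_k$ for $k\ge0$;

(R2) $\max\{\|d_k+\pi_k\|^2,\|d_k+\pi_{k+1}\|^2\}\le\kappa(\|\pi_k\|^2-\|\pi_{k+1}\|^2)$ for $k\ge1$;

(R3) the numbers $t_k=\langle a,d_{k-1}\rangle$ are nonnegative and, for $i,j\ge1$,
$$\|w_{i+1}-w_{j+1}\|^2\le\|w_i-w_j\|^2+2(t_i^2+t_{i+1}^2+t_j^2+t_{j+1}^2).$$

The error term in (R3) accounts for the nonlinearity of the penalization. The following lemma is proved in Appendix B.

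**Lemma 2.1** *Under Hypothesis* **(H)**, *the sequence generated by LaPSA is $\kappa$-regular relative to every $\bar w\in\mathcal S$, with $\kappa=30/(1-\varrho)$. Moreover, $2\lambda D^{\bar w}(u_{k+1})\le\Delta_k$ for all $k\ge0$.*

It therefore suffices to establish the following abstract result.

**Theorem 2.3** *Let $(w_k)$ be $\kappa$-regular relative to $\bar w$, and let $R=\|w_0-\bar w\|$. There is a constant $c$, depending only on $\kappa$, such that $\Delta_k\le cR^2(k+1)^{-1/2}$. Also, $\Delta_k=o(k^{-1/2})$. If the space has finite dimension $n$, then*
$$\Delta_k\le cR^2(k+1)^{-1/2-\eta_n}\qquad\text{for all }k\ge0 .$$

For the rest of this subsection, we translate and rescale so that $\bar w=0$ and $\|w_0\|=1$. The symbols $\lesssim$ and $\mathcal O$ hide constants that depend only on $\kappa$. In particular, these constants do not depend on $n$.

By (R1), $\|w_k\|$ is non-increasing and $\sum\|\pi_k\|^2\le\kappa$. By (R2), $\|\pi_k\|$ is non-increasing and $\|d_k\|\lesssim\|\pi_k\|$. Thus,
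$$\Delta_k\le2\|d_k\|\lesssim\|\pi_k\|\lesssim k^{-1/2},\qquad\|\pi_k\|=o(k^{-1/2}).\tag{2}$$
Fix $k\ge4$, and write
$$s=k^{-1/2},\qquad\rho(l)=\|w_k-w_{k-l}\|\quad(0\le l\le k/2).$$
For $i\ge k/2$, we have $t_i\lesssim s$. Summing (R3) therefore gives
$$\|w_{j+h}-w_{i+h}\|^2\le\|w_j-w_i\|^2+\mathcal O(hs^2)\qquad(k/2\le i\le j,\ h\ge0).\tag{3}$$
We also have $\sum_{r=k-l}^kt_r^2\lesssim s\sum_{r=k-l}^kt_r\lesssim s(\rho(l)+s)$. Hence,
$$\|w_{j+h}-w_{i+h}\|^2\le\|w_j-w_i\|^2+\mathcal O\big(s\rho(l)+s^2\big)\qquad(k-l\le i\le j\le j+h\le k).\tag{4}$$

The dimension enters only through the next result.

**Proposition 2.1** *Suppose the space has dimension $n$, and let $\varepsilon=k^{-1/(4(6n)^{3n+1})}$. There is $\varepsilon_0\in(0,1/4]$, depending only on $\kappa$, such that if $\varepsilon\le\varepsilon_0$, then*
$$\rho(l)\le\varepsilon\sqrt{l/k}\qquad\text{for some integer }l\in[k^{3/4},k/2].\tag{5}$$

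*Proof* Suppose that (5) fails. For $1\le j\le3n+1$, let $\tau_j=\varepsilon^{(6n)^j}$, so that $\tau_j\ge k^{-1/4}$. We select one return time for each $j$, and show that the corresponding return vectors are too far apart in angle to fit in $\mathbb R^n$.

Fix $j$, and let $h=\lceil2\tau_jk\rceil\le3\tau_jk$. The points $w_{k-ih}$ with $0\le ih\le k/2$ lie in the unit ball, and there are at least $1/(6\tau_j)$ such indices $i$. By comparison of volumes, two of these points are within distance $24\tau_j^{1/n}$. Shift this pair so that it ends at time $k$. Using (4) and $s\le\tau_j^2$, we find $l^*\in[2\tau_jk,k/2]$ with $\rho(l^*)\lesssim\tau_j^{1/n}$.

Define $\psi_j(l)=\min\{(l/k-\tau_j)_+,\tau_j\}$. Let $l_j$ minimize $\rho(l)^2/\psi_j(l)$ over the integers in $(\tau_jk,k/2]$, and let $m_j$ be the minimum value. Since $\psi_j(l^*)=\tau_j$, we have $m_j\le\rho(l^*)^2/\tau_j\le4/\tau_j$ and $\rho(l_j)\le\rho(l^*)$. Set $e_j=w_{k-l_j}-w_k$. Since (5) fails at $l_j$,
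$$\varepsilon\sqrt{\tau_j}\le\varepsilon\sqrt{l_j/k}<\|e_j\|\lesssim\tau_j^{1/n}.\tag{6}$$

Let $i<j$. Then $\|e_j\|\lesssim\tau_i^6$, so $l_j/k\lesssim\tau_i^{12}/\varepsilon^2$. If $\varepsilon_0$ is small, this gives $l_j<\tau_ik<l_i$. The inequality $\rho(l)^2\ge m_i\psi_i(l)$ holds for all $0\le l\le k/2$, and $\psi_i$ is $(1/k)$-Lipschitz. Applying (3) with $h=l_j$, we obtain
$$\|e_i-e_j\|^2\ge\rho(l_i-l_j)^2-\mathcal O(l_j/k)\ge\|e_i\|^2-\mathcal O\Big(\frac{l_j}{\tau_ik}\Big).$$
Expanding the square and using (6) gives $\langle e_i,e_j\rangle\lesssim\|e_j\|^2/(\varepsilon^2\tau_i)$. Using (6) again,
$$\frac{\langle e_i,e_j\rangle}{\|e_i\|\|e_j\|}\lesssim\frac{\tau_i^6}{\varepsilon^3\tau_i^{3/2}}\le\tau_i\le\varepsilon^{6n}\le\frac\varepsilon n .$$
For small $\varepsilon_0$, we have found $3n+1$ unit vectors whose pairwise inner products are at most $1/(3n)$. This contradicts Lemma A.1. □

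**Proposition 2.2** *If (5) holds for some $\varepsilon\in[k^{-1/4},1/4]$, then $\Delta_k\lesssim\varepsilon^{1/8}s$.*

*Proof* Set $\eta=\sqrt\varepsilon$, $q=\lceil\eta\sqrt l\,\rceil$ and $V=\|\pi_k\|\lesssim s$. Since $q\ge k^{1/4}\ge1/\varepsilon$, we have
$$q^{-1/2}\le\eta,\qquad q\le2\eta\sqrt l\le l,\qquad qs\le2\eta,\qquad\rho(l)\le\eta qs .$$

*Step 1: a straight block before time $k$.* The interval $[k-l,k]$ contains at least $l/(2q)$ non-overlapping blocks $[i,i+q]$. One of them satisfies $\|\pi_i\|^2-\|\pi_{i+q}\|^2\lesssim s^2q/l$. By (R2) and the Cauchy–Schwarz inequality,
$$\|d_j+\pi_i\|\le\|d_j+\pi_j\|+\sum_{r=i}^{j-1}\|\pi_{r+1}-\pi_r\|\lesssim\frac{sq}{\sqrt l}\lesssim\eta s\qquad(i\le j<i+q).$$
Since $\|\pi_i\|\ge V$, it follows that $\|w_{i+q}-w_i\|\ge qV-\mathcal O(\eta qs)$.

*Step 2: a straight block at time $k$.* By (4),
$$\|w_{k-l+q}-w_{k-l}\|\ge\|w_{i+q}-w_i\|-\mathcal O(\eta qs).$$
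By (3), $\|w_{k+q}-w_{k-l+q}\|\le\rho(l)+\mathcal O(s\sqrt q)$. Write $b_h=w_{k+h}-w_k$. These two estimates and the triangle inequality give
$$\|w_{k+q}-w_{k-l+q}\|\lesssim\eta qs,\qquad\|b_q\|\ge qV-\mathcal O(\eta qs).\tag{7}$$

*Step 3: the step $d_k$ follows the direction of the block.* By (R2) and the Cauchy–Schwarz inequality,
$$\|b_h\|\le h\|\pi_{k+1}\|+\mathcal O(s\sqrt h).$$
Taking $h=q$ and comparing with (7), we get $\|\pi_{k+1}\|\ge V-\mathcal O(\eta s)$. Then (R2) yields $\|d_k\|\le V+\mathcal O(\sqrt\eta\,s)$. The bound on $\|b_h\|$ also shows that
$$\bar b=\frac2{q(q+1)}\sum_{h=1}^qb_h\qquad\text{satisfies}\qquad\|\bar b\|\le V+\mathcal O(\eta s).$$
By (3), $\|b_{h+1}-d_k\|^2\le\|b_h\|^2+\mathcal O(s^2)$, and so
$$\|b_{h+1}\|^2-\|b_h\|^2\le2\langle d_k,b_{h+1}\rangle+\mathcal O(s^2).$$
Summing over $0\le h<q$ gives $\|b_q\|^2\le q(q+1)\langle d_k,\bar b\rangle+\mathcal O(qs^2)$. By (7), $\langle d_k,\bar b\rangle\ge V^2-\mathcal O(\eta s^2)$. Consequently,
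$$\|d_k-\bar b\|^2\lesssim\sqrt\eta\,s^2 .$$

*Step 4: the block is almost orthogonal to $w_k$.* For $1\le h\le q$, the monotonicity of $\|w_j\|$ and (7) give
$$-2\langle b_h,w_k\rangle=\|w_k\|^2-\|w_{k+h}\|^2+\|b_h\|^2\le\|w_{k-l+q}\|^2-\|w_{k+q}\|^2+\mathcal O(q^2s^2)\lesssim\eta qs .$$
Hence $-\langle\bar b,w_k\rangle\lesssim\eta s$. Finally, $\Delta_k\le-2\langle d_k,w_k\rangle\lesssim\eta^{1/4}s$. □

*Proof of Theorem 2.3.* The case $k<4$ is trivial, and the dimension-free statements follow from (2). In dimension $n$, take $\varepsilon$ as in Proposition 2.1. If $\varepsilon\le\varepsilon_0$, the two propositions give $\Delta_k\lesssim\varepsilon^{1/8}s$. If $\varepsilon>\varepsilon_0$, the same bound follows from (2). Since $32\le(6n)^2$, we have $\varepsilon^{1/8}\le k^{-\eta_n}$. □

*Proof of Theorem 2.1.* Combine Lemma 2.1 and Theorem 2.3. □

### 2.3 Worst-Case Problems

Consider an elementary problem with $g\ge0=g(0)$. Put $\Omega=\lambda\sqrt\gamma B$, $h=\lambda g$ and $\xi=\mu/\sqrt\gamma$. As long as $z_t=0$, LaPSA reads
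$$\tilde\xi_t=\xi_t+\Omega y_t,\qquad y_{t+1}=\operatorname{prox}_h(y_t-\Omega^*\tilde\xi_t),\qquad\xi_{t+1}=\xi_t+\Omega y_{t+1},\tag{8}$$
where $\tilde\xi_t=\tilde\mu_{t+1}/\sqrt\gamma$. The map $(y_t,\xi_t)\mapsto(y_{t+1},\xi_{t+1})$ fixes the origin. It is nonexpansive, by inequality (12) in Appendix B with the linear map $\Omega$ in place of $\lambda G$.

We always take $z_0=0$ and $\nu_0\ge2\sqrt\gamma\|(y_0,\xi_0)\|$. Then $\|\tilde\mu_{t+1}\|\le\nu_0$, so $z_t=0$ and $\nu_t=\nu_0$ for all $t$. The point $\bar w$ with $\bar u=0$, $\bar\mu=0$ and $\bar\nu=\nu_0$ is a saddle point, and
$$\|w_t-\bar w\|=\|(y_t,\xi_t)\|,\qquad D^{\bar w}(u_t)=h(y_t)/\lambda .$$

A *bank of $m$ oscillators* is a pair $(\Omega,h)$ of the following kind. The matrix is $\Omega=\operatorname{diag}(\sin\vartheta_i)\in\mathbb R^{m\times m}$, with angles $0<\vartheta_i\le\lambda\sqrt\gamma/2$. The function $h:\mathbb R^m\to\mathbb R_+$ is convex and polyhedral, and vanishes near the origin.

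The *force* at step $t$ is the vector $F_t=y_{t+1}-y_t+\Omega\tilde\xi_t\in-\partial h(y_{t+1})$. For a single coordinate with angle $\vartheta$, define the complex state $\zeta_t=y_t\cos\vartheta+\mathrm i\xi_t$. Substitution in (8) gives
$$\zeta_{t+1}=e^{\mathrm i\vartheta}(\zeta_t\cos\vartheta+F_t),\qquad y_t=\frac{\operatorname{Re}\zeta_t}{\cos\vartheta},\qquad\tilde\xi_t=\frac{\operatorname{Im}(e^{\mathrm i\vartheta}\zeta_t)}{\cos\vartheta}.\tag{9}$$
An oscillator is *free* while its force vanishes. Both $y_t$ and $\tilde\xi_t$ then have the form $b\cos^t\vartheta\,\cos(\vartheta t+\varphi)$, and we use this formula for real $t$ as well. The amplitude and phase of either one can be prescribed through the initial state.

The next lemma turns a sudden extreme value of the multiplier into a large gap.

**Lemma 2.2** *Consider an orbit of a bank of $m$ oscillators and a vector $e\in\mathbb R^m$, with $\|(y_0,\xi_0)\|\le b$ and $\|e\|\le b$. Let $P(t)=\langle e,\tilde\xi_t\rangle$. Suppose that, for some $\sigma>0$ and some integer $t^*\ge k$,*
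$$P(t^*)\ge\sigma+\bar P,\qquad\text{where}\quad\bar P=\max\{1/4,P(0),\dots,P(t^*-1)\}.$$
*Then there are a polyhedral elementary problem with $Y=\mathbb R^{m+1}$ and $Z=\mathbb R^m$, and a starting point, for which $D^{\bar w}(u_k)\ge c\,\sigma\|w_0-\bar w\|^2>0$. The constant $c>0$ depends only on $b,\lambda,\gamma$. The problem has the properties listed at the end of Theorem 2.2.*

*Proof* Let $\epsilon=\lambda\sqrt\gamma/(2b)$. Add a variable $y'$, append the column $-\epsilon e$ to $\Omega$, and replace $h$ by
$$h(y)+\epsilon\bar Py'+\iota_{\mathbb R_+}(y'),$$
where $\iota$ denotes the indicator function. The new matrix has norm at most $\lambda\sqrt\gamma$.

Start with $y'_0=0$. While $y'_t=0$, the update is $y'_{t+1}=\epsilon(P(t)-\bar P)_+$. The orbit is therefore unchanged up to time $t^*$, and $y'_{t^*+1}\ge\epsilon\sigma$. The gap at time $t^*+1$ is at least $\epsilon^2\sigma/(4\lambda)$. Now take the iterate of index $t^*+1-k$ as the starting point. Its distance to $\bar w$ is at most $b$.

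The optimal value is $0$. Hence a solution has $y'=0$, and then $y=0$ because the original $\Omega$ is invertible. Since $h$ vanishes near the origin, stationarity in $y$ forces $\bar\mu=0$. As $z_k=0$, the gap does not depend on $\bar\nu$. □

We say that a function $P$ *climbs at rate $\sigma>0$ on $I=[t_0,t_1]$* if:

- $P(t)-\sigma t$ is non-decreasing on $I$;
- $P(t_0)\ge\max\{1/4,P(t)\}$ for all $t\in[0,t_0]$.

Suppose that $P(t)=\langle e,\tilde\xi_t\rangle$ at the integers, $t_0\ge k$ and $|I|\ge2$. Then $I$ contains two consecutive integers, so Lemma 2.2 applies with this $\sigma$. Lemma A.2 shows how one additional oscillator increases the rate.

In what follows, $K$ is a large integer. The constants in $\asymp$ and $\mathcal O$ may depend on the number of oscillators and on fixed exponents, but not on $K$.

**Proposition 2.3** *Let $m\ge2$. For all large $K$, there are $m$ free oscillators, with angles $\mathcal O(K^{-1/2})$ and initial state of norm $\mathcal O(1)$, such that $P(t)=\sum_i\tilde\xi^i_t$ climbs at a rate $\asymp K^{-1/2-1/(2m)}$ on an interval $I\subset[K/2,K]$ of length $\asymp K^{1/2-1/(2m)}$.*

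*Proof* Let $Q=c_0K^{1/(2m)}$, where $c_0>0$ will be small. Set $\vartheta_0=1/K$, $\sigma_0=1/(4K)$ and $\vartheta_1=Q^2/K$. For $i\ge1$, define
$$\sigma_i=\tfrac13\sqrt{\sigma_{i-1}\vartheta_i/2},\qquad \ell_i=\frac1{2\vartheta_i}\sqrt{2\sigma_{i-1}/\vartheta_i},\qquad\vartheta_{i+1}=3\pi/\ell_i .$$
By induction, $\vartheta_i$, $\sigma_i$ and $\ell_i$ equal $Q^{i+1}/K$, $Q^i/K$ and $K/Q^{i+2}$, respectively, up to positive factors that depend only on $i$. Choose $c_0$ so that $\sum_{i=1}^{m-1}\vartheta_i^2\le1/(4K)$ for large $K$.

Write $b_i(t)=\cos^t\vartheta_i$. Take $\tilde\xi^0_t=b_0(t)\sin(t/K)$, and $\tilde\xi^i_t=b_i(t)\cos(\vartheta_it)$ for $1\le i<m$. On $[0,K]$, we have $1/2\le b_i\le1$ and $|b_i'|\le\vartheta_i^2$, and the derivative of $\tilde\xi^0$ is at least $1/(2K)$. Hence $\tilde\xi^0+\sum_{i\ge1}b_i$ climbs at rate $\sigma_0$ on $[K/2,K]$.

Now subtract the functions $b_i-\tilde\xi^i$ one at a time, for $i=1,\dots,m-1$, applying Lemma A.2 with $U=\vartheta_i/2$. After the $i$th application, the rate is $\sigma_i$ and the interval has length $\ell_i$. □

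This argument cannot use angles much larger than $K^{-1/2}$, because such oscillations die out before time $K$. The following result, proved in Appendix C, creates them late in the run.

**Proposition 2.4** *Let $0<\alpha_0<\dots<\alpha_J\le1/7$ satisfy $\alpha_{j+1}\le\frac43\alpha_j$. For all large $K$ and every integer $K'\in[K/2,K]$, there is a bank of $13J+1$ oscillators, with initial state of norm $\mathcal O(1)$, which contains oscillators $j=0,\dots,J$ such that:*

(i) *$\vartheta_j\asymp K^{\alpha_j-\alpha_0-1/2}$;*

(ii) *$|\zeta^j_t|=\mathcal O(K^{-\alpha_j})$ for $0\le t\le K'$;*

(iii) *on $[K'-\sqrt K,K']$, oscillator $j$ is free and $|\zeta^j_t|\asymp K^{-\alpha_j}$.*

*Proof of Theorem 2.2.* Take $K=\max\{2k,K_0\}$, with $K_0$ large enough.

(i) Proposition 2.3 and Lemma 2.2 give the exponent $\frac12+\frac1{2m}$. This settles the case $m\le105$, where $\theta_m=1/(2m)$.

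Let $r\ge2$ be an integer, and set $\beta=1/28$. With $14$ oscillators, Proposition 2.3 gives a function $P_*$ that climbs at a rate $\sigma_*\asymp K^{-1/2-\beta}$ on an interval $I_*$ of length $\asymp K^{1/2-\beta}$. Adjoin the bank of Proposition 2.4, with $K'=\lceil\max I_*\rceil$, $J=4r-1$ and
$$\alpha_j=3\beta(3/4)^{3r-j}\quad(0\le j\le3r),\qquad\alpha_{3r+i}=(4-2^{-i})\beta\quad(0\le i<r).$$
Note that $\alpha_0\le3\beta2^{-r}<\beta$.

Let $j\ge3r$. On $I_*$, write $\tilde\xi^j_t=b_j(t)\cos(\vartheta_jt+\varphi_j)$, where $b_j$ is positive and decreasing. Before $I_*$, extend $\tilde\xi^j$ to real times by $\tilde\xi^j_t=\tilde\xi^j_{\lfloor t\rfloor}$, and set $b_j(t)=|\tilde\xi^j_t|$. Then
$$b_j=\mathcal O(K^{-3\beta})=o(\sigma_*|I_*|)\ \text{ on }[0,\max I_*],\qquad|b_j'|=\mathcal O(K^{-6/7})=o(\sigma_*)\ \text{ on }I_* .$$
It follows that $P_*+\sum_{j\ge3r}b_j$ climbs at rate $\sigma_*/2$ on the right half of $I_*$. Also, on $I_*$, the function $b_j\vartheta_j$ is constant up to a factor $1+o(1)$, and its order is $U_*=K^{-1/2-\alpha_0}$.

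Subtract $b_j-\tilde\xi^j$ successively for $j=3r+i$, with $i=0,\dots,r-1$, using Lemma A.2. The first application is legitimate because $\sigma_*=o(U_*)$ and $|I_*|\vartheta_{3r}\asymp K^{2\beta-\alpha_0}\to\infty$. By induction, after the application of index $i$, the rate and the length are of orders
$$U_*K^{-(\beta-\alpha_0)2^{-i-1}}\qquad\text{and}\qquad\vartheta_j^{-1}K^{-(\beta-\alpha_0)2^{-i-1}} .$$
The rate is still $o(U_*)$. Since $\vartheta_{j+1}/\vartheta_j\asymp K^{\beta2^{-i-1}}$, the length multiplied by $\vartheta_{j+1}$ tends to infinity. So the next application is legitimate as well.

At the end, $P_*+\sum_{j\ge3r}\tilde\xi^j$ climbs on an interval whose length tends to infinity, at a rate of order
$$K^{-1/2-\alpha_0-(\beta-\alpha_0)2^{-r}}\ge K^{-1/2-2^{-r}/7}.$$
We have used $14+13(4r-1)+1=52r+2$ oscillators. For $m\ge106$, take $r=\lfloor(m-2)/52\rfloor$, and complete the bank with oscillators at rest. Since $2^{-r}/7\le2^{-m/52}$, Lemma 2.2 gives the result.

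(ii) Take $m=\lfloor\sqrt K/4\rfloor$ free oscillators, with
$$\vartheta_j=j/K,\qquad\tilde\xi^j_t=m^{-1/2}\cos^t\vartheta_j\,\cos(\vartheta_j(K-t)),\qquad e=m^{-1/2}(1,\dots,1).$$
The initial state has norm at most $1$. On $[0,K]$, the function $P(t)=\langle e,\tilde\xi_t\rangle$ differs by at most $1/32$ from $\frac1m\sum_{j=1}^m\cos(j(K-t)/K)$. This average equals $1$ at $t=K$, and is at most $\pi K/(m(K-t))$ for $t<K$.

Thus $P(K)\ge31/32$, whereas $P(t)\le17/32$ for $t\le K-2\pi K/m$. The running maximum $\max\{17/32,P(0),\dots,P(t)\}$ gains at least $14/32$ during the last $\lceil2\pi K/m\rceil$ steps. In one of these steps, it gains at least an absolute constant times $K^{-1/2}$. Apply Lemma 2.2 with $b=1$.

(iii) Choose $k_j\to\infty$ with $\omega_{k_j}\le8^{-j}$, and take the problem from (ii) for each $k_j$. Replacing $h$ by $\epsilon^2h(\cdot/\epsilon)$ multiplies the orbits of (8) by $\epsilon$ and the gaps by $\epsilon^2$. We may therefore assume that the $j$th initial state has norm $2^{-j}$. On the direct sum of these problems, (8) acts block by block, and every block contributes a nonnegative amount to the gap. Hence $\sqrt{k_j}\,D^{\bar w}(u_{k_j})\ge c4^{-j}\ge c2^j\omega_{k_j}$. □

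## 3 Maximal Monotone Operator Setting

Replace $\nabla f$ by a $(1/L)$-cocoercive operator $M:X\to X$, and $\partial g$ by a maximally monotone operator $N$ on $Y$. In the resulting algorithm, called LaPSA′ in [3], the resolvent $(I+\lambda N)^{-1}$ takes the place of $\operatorname{prox}_{\lambda g}$. A *solution* is a point $\bar w$ with $\bar\nu\ge0$ and
$$-A^*\bar\mu=M\bar x,\qquad-B^*\bar\mu\in N\bar y,\qquad\bar\mu\in\bar\nu\,\partial p(\bar z),\qquad A\bar x+B\bar y=\bar z\in C .$$
Let **Hypothesis (H′)** be the weaker form of **(H)** in which $\lambda L$ is replaced by $\lambda L/2$.

**Theorem 3.1** *Let $(w_k)$ be a sequence in a Hilbert space of finite dimension $n$. Suppose that one of the following holds:*

(a) *$(w_k)$ is generated by LaPSA′ under Hypothesis* **(H′)**, *and $\bar w$ is a solution;*

(b) *$w_{k+1}=Tw_k$, where $T$ is $\alpha$-averaged with $\alpha\in(0,1)$, and $T\bar w=\bar w$.*

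*Then, with $c$ depending only on $\varrho$ or on $\alpha$, respectively,*
$$\|w_k-\bar w\|^2-\|w_{k+1}-\bar w\|^2\le c\,\|w_0-\bar w\|^2(k+1)^{-1/2-\eta_n}\qquad\text{for all }k\ge0 .$$

*Proof* By Theorem 2.3, it suffices to check regularity. Case (a) is treated in Appendix B. In case (b), we have [16]
$$\|Tw-Tw'\|^2+\tfrac{1-\alpha}\alpha\|(w-Tw)-(w'-Tw')\|^2\le\|w-w'\|^2 .$$
Apply this to the pairs $(w_k,\bar w)$, $(w_k,w_{k+1})$ and $(w_i,w_j)$. We obtain (R1)–(R3) with $\pi_k=-d_k$, $a=0$ and $\kappa=2/(1-\alpha)$. □

**Remark 2** In fixed dimension, the failure of the rate $1/k$ is a nonlinear effect. If $T$ is linear and nonexpansive on $\mathbb R^n$, let $S=(I-T^*T)^{1/2}$. The squared Frobenius norms $\|ST^k\|_F^2$ are non-increasing, and their sum is at most $n$. Hence $\Delta_k=\|ST^k(w_0-\bar w)\|^2\le n\|w_0-\bar w\|^2/(k+1)$.

## 4 Other Splitting Methods

### 4.1 The Chambolle–Pock Method

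Let $\mathcal L(y,\mu)=g(y)+\langle\mu,By\rangle-\phi(\mu)$ have a saddle point, where $g$ and $\phi$ are proper, convex and lower-semicontinuous. Consider the method of [17], with extrapolation parameter $1$ and constant steps satisfying $\tau\sigma\|B\|^2<1$. It is the proximal point algorithm for the saddle operator of $\mathcal L$ in an equivalent Hilbert norm [18]. In that norm,
$$\mathcal L(y_{k+1},\bar\mu)-\mathcal L(\bar y,\mu_{k+1})\le\langle w_k-w_{k+1},w_{k+1}-\bar w\rangle\le\Delta_k/2 .$$
If the primal-dual space has dimension $n$, Theorem 3.1 bounds this gap by an absolute constant times $\|w_0-\bar w\|^2(k+1)^{-1/2-\eta_n}$.

Conversely, (8) implies $\tilde\xi_{t+1}=\tilde\xi_t+\Omega(2y_{t+1}-y_t)$. Thus $(y_t,\tilde\xi_t)$ is a Chambolle–Pock sequence with unit steps, and the lower bounds of Theorem 2.2 hold for this method too.

### 4.2 The Douglas–Rachford Method

Let $g_1,g_2$ be proper, convex and lower-semicontinuous on $\mathbb R^n$. With the step size absorbed into the functions, the method of [19] is
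$$x_k=\operatorname{prox}_{g_1}(w_k),\qquad x_k'=\operatorname{prox}_{g_2}(2x_k-w_k),\qquad w_{k+1}=w_k+x'_k-x_k .$$
Let $\bar w$ be a fixed point, and put $\bar x=\operatorname{prox}_{g_1}(\bar w)$ and $\bar\mu=\bar x-\bar w$. The two subgradient inequalities give
$$g_1(x_k)+g_2(x_k')+\langle\bar\mu,x_k-x_k'\rangle-(g_1+g_2)(\bar x)\le\langle w_k-w_{k+1},w_{k+1}-\bar w\rangle\le\Delta_k/2 .$$
The iteration is $\frac12$-averaged, so this Lagrangian gap obeys the bound of Theorem 3.1.

For the converse, we use the lifting of [20]. Given (8), let $E=[\,\Omega\ \ (I-\Omega\Omega^*)^{1/2}\,]$, so that $EE^*=I$. Take $g_1(y,y'')=h(y)+\iota_{\{0\}}(y'')$ and $g_2=\iota_{\ker E}$. Then $w_t=(y_t,0)-E^*\tilde\xi_t$ is a Douglas–Rachford sequence, with $x_t=(y_{t+1},0)$. Its gap at $\bar w=0$ is $h(y_{t+1})$. Therefore, in dimension $2m+1$ with $m\ge2$, no uniform exponent larger than $\frac12+\theta_m$ is possible. In particular, the same limit applies to Theorem 3.1(b) with $\alpha=\frac12$.

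## 5 Conclusions

The rate $1/k$ that LaPSA shares with descent methods does not extend to its last iterate, even for linear programs with two equality constraints. With constant steps and exact computations, the Lagrangian gap nevertheless beats $k^{-1/2}$ by a power of $k$ in every finite dimension $n$. The best possible gain in the exponent is $\exp(-n^{1+o(1)})$.

Several questions remain open. We have not determined the exact exponent in a given dimension, nor removed the factor $\log n$ that separates our two estimates. Our upper bound involves the dimension of the whole space, and we do not know whether $\dim Z<\infty$ suffices. The finite-dimensional worst-case problems depend on $k$, so the slowest asymptotic rate of a single finite-dimensional problem is still to be found. Finally, variable steps and inexact computations, which are allowed in [3], are not covered here.

## Appendix A: Auxiliary Results

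The first lemma is an elementary instance of the polynomial method for spherical codes [21].

**Lemma A.1** *If $N$ unit vectors in $\mathbb R^n$ have pairwise inner products at most $\epsilon=1/(3n)$, then $N\le3n$.*

*Proof* Their Gram matrix $(g_{ij})$ is positive semidefinite, with trace $N$ and rank at most $n$. Hence $\sum g_{ij}\ge0$ and $\sum g_{ij}^2\ge N^2/n$. In the sum below, every off-diagonal term is nonpositive, so
$$2N\ge\sum_{i,j}(1+g_{ij})(g_{ij}-\epsilon)\ge\frac{N^2}n-\epsilon N^2=\frac{2N^2}{3n}.\qquad\square$$

**Lemma A.2** *Let $P$ climb at rate $\sigma$ on $I$, and let $H\ge0$ on $[0,\max I]$. Suppose that, on $I$,*
$$H(t)=b(t)\big(1-\cos(\vartheta t+\varphi)\big),$$
*where $b$ is differentiable and non-increasing, and $\sigma\le U\le b\vartheta\le2U$. If $|I|\ge3\pi/\vartheta$, then $P-H$ climbs at rate $\frac13\sqrt{\sigma U}$ on a subinterval of $I$ of length $\frac1{2\vartheta}\sqrt{\sigma/U}$.*

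*Proof* Choose $t^*\in I$ such that $H(t^*)=0$ and $t^-=t^*-\pi/\vartheta\in I$. Set $x=\sqrt{\sigma/U}\le1$ and $t'=t^*-x/\vartheta$. Then
$$H(t')\le Ux^2/\vartheta=\sigma/\vartheta,\qquad P(t')\ge P(t^-)+(\pi-1)\sigma/\vartheta .$$
So $(P-H)(t')\ge P(t^-)\ge1/4$. For $t\le t^-$, we have $(P-H)(t)\le P(t^-)$. On $[t^-,t^*]$, the function $H$ is non-increasing, so $P-H$ is increasing. Finally, on $[t',t'+x/(2\vartheta)]$, we have $-H'\ge U\sin(x/2)\ge Ux/3$. □

## Appendix B: Proof of Lemma 2.1

We prove regularity for LaPSA′ under **(H′)**. This covers LaPSA, because $\nabla f$ is $(1/L)$-cocoercive [16]. Rescale the multipliers as $v=(\mu/\sqrt\gamma,\nu/\sqrt\delta)$, and set
$$G(u)=\big(\sqrt\gamma(Ax+By-z),\sqrt\delta\,p(z)\big).$$
Then $\tilde v_{k+1}=v_k+\lambda G(u_k)$ and $v_{k+1}=v_k+\lambda G(u_{k+1})$. The primal update is
$$u_k-u_{k+1}=\lambda\big[(Mx_k,y^*_{k+1},0)+J_{k+1}^*\tilde v_{k+1}\big].\tag{10}$$
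Here $y_k^*\in Ny_k$, $z_k^*\in\partial p(z_k)$, and $J_ku=(\sqrt\gamma(Ax+By-z),\sqrt\delta\langle z^*_k,z\rangle)$. If $J,J'$ are such operators at $u,u'$, and the last components of $v,v'$ are nonnegative, then the convexity of $p$ gives
$$\langle J^*v-J'^*v',u-u'\rangle\ge\langle v-v',G(u)-G(u')\rangle .\tag{11}$$

Consider two steps $w\mapsto w_+$ and $w'\mapsto w'_+$ of the algorithm. Let brackets denote differences between them, so that $[u]=u-u'$. Write $r=v_+-\tilde v=\lambda(G(u_+)-G(u))$. By (10), (11) and the monotonicity of $N$,
$$2\langle[u]-[u_+],[u_+]\rangle\ge2\lambda\langle[Mx],[x_+]\rangle+2\langle[\tilde v],[v_+]-[v]\rangle .$$
By cocoercivity and Young's inequality, the first term on the right is at least $-\frac{\lambda L}2\|[x_+-x]\|^2$. Expanding the other inner products gives
$$\|[w]\|^2-\|[w_+]\|^2\ge\|[u_+-u]\|^2-\tfrac{\lambda L}2\|[x_+-x]\|^2+\|[\tilde v-v]\|^2-\|[r]\|^2 .\tag{12}$$
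Moreover, **(H′)** implies
$$\tfrac{\lambda L}2\|x_+-x\|^2+\|r\|^2\le\varrho\|u_+-u\|^2 .\tag{13}$$

*Condition (R3).* Let $a$ be the last coordinate vector. Then $t_k=\lambda\sqrt\delta\,p(z_k)\ge0$. Use (12) with $w=w_i$ and $w'=w_j$. The $Z$-component of $[r]$ is linear in $[u_+-u]$. By **(H′)**, its contribution is absorbed by the first two terms on the right. The last component of $[r]$ is $(t_{i+1}-t_i)-(t_{j+1}-t_j)$, whose square is at most $2(t_i^2+t_{i+1}^2+t_j^2+t_{j+1}^2)$.

*Condition (R2).* We show that a residual is monotone, as is done for the extragradient method in [10]. For $k\ge1$, let
$$\pi_k=\lambda\big((Mx_k,y_k^*,0)+J_k^*v_k,\ -G(u_k)\big).$$
Put $\mathsf m=Mx_{k+1}-Mx_k$ and $r=v_{k+1}-\tilde v_{k+1}$. By (10), the vector $d_k+\pi_{k+1}$ has dual component $0$ and primal component $\lambda(\mathsf m,0,0)+\lambda J^*_{k+1}r$. By **(H′)**, the operator $u\mapsto(\sqrt{\lambda L/2}\,x,\lambda J_{k+1}u)$ has norm at most $\sqrt\varrho$. Applying its adjoint to $(\sqrt{2\lambda/L}\,\mathsf m,r)$, we get
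$$\|d_k+\pi_{k+1}\|^2\le\varrho\Big(\frac{2\lambda}L\|\mathsf m\|^2+\|r\|^2\Big)\qquad(k\ge0).\tag{14}$$
For $k\ge1$, let $\Xi=\|d_k+\pi_k\|^2+\frac{2\lambda}L\|\mathsf m\|^2$. The dual component of $d_k+\pi_k$ is $r$, so the right-hand side of (14) is at most $\varrho\,\Xi$. By (11), monotonicity and cocoercivity, $\langle\pi_{k+1}-\pi_k,d_k\rangle\ge\frac\lambda L\|\mathsf m\|^2$. Therefore,
$$\|\pi_k\|^2-\|\pi_{k+1}\|^2=\|d_k+\pi_k\|^2-\|d_k+\pi_{k+1}\|^2+2\langle\pi_{k+1}-\pi_k,d_k\rangle\ge(1-\varrho)\,\Xi,$$
which proves (R2).

*Condition (R1).* A solution $\bar w$ is a fixed point of the algorithm. Thus (12), with $w'=\bar w$, and (13) give
$$\Delta_k\ge(1-\varrho)\|u_{k+1}-u_k\|^2+\|\tilde v_{k+1}-v_k\|^2\ge\tfrac{1-\varrho}3\|d_k\|^2 .$$
By (13), (14) and $\|\mathsf m\|\le L\|x_{k+1}-x_k\|$, we have $\|d_k+\pi_{k+1}\|\le2\|d_k\|$. So $\|d_k\|^2+\|\pi_{k+1}\|^2\le10\|d_k\|^2$, and (R1) follows.

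*The gap.* In the potential setting, convexity and the descent lemma give
$$\langle\nabla f(x_k),x_{k+1}-\bar x\rangle\ge f(x_{k+1})-f(\bar x)-\tfrac L2\|x_{k+1}-x_k\|^2 .$$
Combining this with (10) and the subgradient inequalities for $g$ and $p$, we obtain
$$2\langle u_k-u_{k+1},u_{k+1}-\bar u\rangle\ge2\lambda D^{\bar w}(u_{k+1})+2\langle\tilde v_{k+1}-\bar v,v_{k+1}-v_k\rangle-\lambda L\|x_{k+1}-x_k\|^2 .$$
Expanding as before, and using **(H)**,
$$\Delta_k-2\lambda D^{\bar w}(u_{k+1})\ge\|u_{k+1}-u_k\|^2-\lambda L\|x_{k+1}-x_k\|^2-\|r\|^2\ge0 .\qquad\square$$

## Appendix C: Proof of Proposition 2.4

The construction has $J$ stages. During stage $j$, the term $|y^j-y^{j+1}|$ produces a square-wave force with the frequency of oscillator $j$. One of its odd harmonics excites oscillator $j+1$. Twelve slow oscillators, which we call a *clock*, switch this term on and off.

*Parameters.* Let $a_j=K^{-\alpha_j}$. Choose odd integers $N_j\asymp a_j/a_{j+1}$ and an integer $M_J\asymp K^{1/2+\alpha_0-\alpha_J}$. Put $M_j=N_jM_{j+1}$ and $\vartheta_j=\pi/M_j$. Then (i) holds, and $\vartheta_{j+1}=N_j\vartheta_j$. For $0\le j<J$, let
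$$Q_j=K^{\alpha_j/4},\qquad\ell_j=\frac K{2Q_j^{12}}=\tfrac12K^{1-3\alpha_j},\qquad T_j=K'-3\ell_j .$$
The assumptions on the exponents imply that
$$\vartheta_{j+1},\quad\ell_j\vartheta_{j+1}^2,\quad\frac{N_jM_j}{\ell_j},\quad N_ja_jQ_j^2\quad\text{all tend to }0 .\tag{15}$$
Indeed, their exponents in $K$ are at most $-5/14$, $-\alpha_j/3$, $-1/14$ and $-\alpha_j/6$, respectively.

*Stage $j$* is the time interval from $\lfloor T_j-2\ell_j\rfloor$ to $\lceil T_j+2\ell_j\rceil$. We have $\ell_{j+1}=o(\ell_j)$ and $\ell_j\ge K^{4/7}/2$. So the stages are disjoint, occur in increasing order, and end before $K'-\sqrt K$.

*The clocks.* Fix $j$, and drop this index from $a,Q,\ell,T,M,N,\vartheta$. Clock $j$ has angles $\phi_i=Q^i/K$ for $0\le i\le11$. We start it so that its free positions are $\cos^t\phi_i\,\cos(\phi_i(t-T))$. Since $K\phi_{11}^2\le a$, their sum on $[0,K]$ equals
$$12-\Phi(t-T)+\mathcal O(a),\qquad\text{where}\quad\Phi(\tau)=\sum_{i=0}^{11}\big(1-\cos(\phi_i\tau)\big).$$
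The function $\Phi$ is even, vanishes at $0$, and is convex on $[0,2\ell]$. Moreover, $\frac1{12}\le Q^2\Phi(\ell)\le\frac14$. If $2\ell\le|\tau|\le K$, then $\phi_i|\tau|\in[1/Q,1]$ for some $i$, and hence $Q^2\Phi(\tau)\ge\frac13$. Consequently, for $|\tau|\le K$, the number $\Phi(\ell)-\Phi(\tau)$ has the sign of $\ell-|\tau|$, and
$$|\Phi(\ell)-\Phi(\tau)|\ge\frac1{12Q^2}\min\Big\{1,\frac{|\ell-|\tau||}\ell\Big\}.$$
Let $y^{j,i}$ denote the coordinates of the clock, and define
$$\Gamma_j(y)=\sum_{i=0}^{11}y^{j,i}-12+\Phi(\ell)+|y^j-y^{j+1}|,\qquad h_j=\sigma_j(\Gamma_j)_+,\qquad h=\sum_{j<J}h_j .$$
The weights $\sigma_j>0$ are chosen below. The function $h$ is convex, polyhedral and nonnegative, and it vanishes near the origin. The estimates on $\Phi$ give the following switching property:

(S) Suppose that, at a time $t\le K'$, clock $j$ is within $\mathcal O(a)$ of its free motion, and $y^j_t,y^{j+1}_t=\mathcal O(a)$. Then $\Gamma_j(y_t)$ has the strict sign of $\ell-|t-T|$, unless $|\ell-|t-T||=\mathcal O(aQ^2\ell)$.

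Note that $aQ^2\ell=o(\ell)$.

*One stage.* Consider the subsystem formed by oscillators $j$ and $j+1$ and clock $j$, with the function $h_j$. Let $t_0$ be the first time of the stage. Suppose that the clock has been free so far, that $|\zeta^j_{t_0}|=b\asymp a$, and that $\zeta^{j+1}_{t_0}=0$. Set $\sigma=\sigma_j=b/(20\ell)$. We claim that:

- throughout the stage, $|\zeta^j_t|\asymp a$, $|\zeta^{j+1}_t|=\mathcal O(a/N)$, and the clock is within $\mathcal O(a)$ of its free motion;
- at the end of the stage, $|\zeta^{j+1}_t|\asymp a/N$.

We prove this by comparison with an explicit sequence. After a shift of time by an integer, we may assume that $|\zeta^j_{t_0}+\mathrm ibe^{\mathrm it_0\vartheta}|\le b\vartheta$. The explicit sequence starts from the true state, with $\zeta^j_{t_0}$ replaced by $-\mathrm ibe^{\mathrm it_0\vartheta}$.

Let $r_-M$ and $r_+M$ be the multiples of $M$ nearest to $T-\ell$ and $T+\ell$. Set
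$$\chi_t=(-1)^{\lfloor t/M\rfloor}\ \text{ for }r_-M\le t<r_+M,\qquad\chi_t=0\ \text{ otherwise}.$$
In (9), prescribe the force $-\sigma\chi_t$ on oscillator $j$, the force $\sigma\chi_t$ on oscillator $j+1$, and the force $-\sigma|\chi_t|$ on each oscillator of the clock. The clock then deviates from its free motion by $\mathcal O(\sigma\ell)=\mathcal O(a)$.

An oscillator with angle $\phi$ that starts at rest and receives a unit force for $l$ steps has state $\mathrm i(1-\cos^l\phi\,e^{\mathrm il\phi})/\sin\phi$. The sequence $\chi$ jumps by $(-1)^rc_r$ at time $rM$, where $c_r=2$ for $r_-<r<r_+$ and $c_{r_\pm}=1$. For $\phi\in\{\vartheta,N\vartheta\}$, we have $e^{\mathrm irM\phi}=(-1)^r$, because $N$ is odd. By superposition, the response to $\chi$ is
$$\frac{\mathrm i}{\sin\phi}\big(\chi_t-S_\phi(t)e^{\mathrm it\phi}\big),\qquad S_\phi(t)=\sum_{r_-\le r\le\min\{r_+,t/M\}}c_r\cos^{t-rM}\phi .$$
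By (15), all damping factors of these two oscillators are $1-o(1)$ during the stage. Hence $0\le S_\phi(t)\le(4+o(1))\ell/M$, and $S_\phi(t)=(4+o(1))\ell/M$ at the end of the stage. Thus,
$$\frac{\sigma S_\vartheta(t)}{\sin\vartheta}\le\frac{(1+o(1))\,b}{5\pi},\qquad\frac{\sigma S_{N\vartheta}(t)}{\sin(N\vartheta)}\le\frac{(1+o(1))\,b}{5\pi N},$$
with asymptotic equality at the end. The terms $\sigma\chi_t/\sin\phi$ are $\mathcal O(aM/\ell)=o(a/N)$. So the explicit sequence satisfies the claim.

Taking real parts, its positions are
$$y^j_t=b'(t)\sin(t\vartheta),\qquad y^{j+1}_t=b''(t)\sin(Nt\vartheta),\qquad b'(t)\ge b/2,\qquad0\le b''(t)\le b/(2N).$$
Since $|\sin(Nx)|\le N|\sin x|$, the number $\chi_t$ is a subgradient of the absolute value at $y^j_{t+1}-y^{j+1}_{t+1}$ whenever $\chi_t\ne0$. By (S), the prescribed force belongs to $-\partial h_j(y_{t+1})$ for all but $\mathcal O(M+aQ^2\ell)$ values of $t$.

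Outside these exceptional steps, the explicit sequence satisfies (8) exactly. At an exceptional step, it does so up to an error $\mathcal O(\sigma)$, because $h_j$ is $\mathcal O(\sigma)$-Lipschitz. The iteration is nonexpansive, so the distance between the explicit sequence and the true orbit is at most
$$\mathcal O\big(a\vartheta+\sigma M+\sigma aQ^2\ell\big)=a\,\mathcal O\big(\vartheta+M/\ell+aQ^2\big)=o(a/N),$$
by (15). This proves the claim.

*Assembly.* Start with $|\zeta^0_0|=a_0$, with oscillators $1,\dots,J$ at rest, and with the clocks as above. Define a sequence as follows. During stage $j$, the fourteen coordinates concerned follow their subsystem, and all the others are free. Outside the stages, all coordinates are free.

Since $K\vartheta_0^2=\mathcal O(1)$, damping costs oscillator $0$ only a bounded factor. Since $\ell_j\vartheta_{j+1}^2\to0$, it costs oscillator $j+1$ only a factor $1-o(1)$ between stage $j$ and time $K'$. Also, $a_j/N_j\asymp a_{j+1}$. By induction, the claim applies at every stage, and (ii) and (iii) hold for this sequence.

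Finally, the assumptions of (S) hold for every $j$ at all times $t\le K'$. Hence $\Gamma_j(y_t)<0$ outside stage $j$, where $h_j$ therefore exerts no force. So, up to time $K'$, the sequence is the orbit of (8) for the full function $h$. □

## References

1. Burger, M., Osher, S.: Convergence rates of convex variational regularization. Inverse Probl. **20**, 1411–1421 (2004)
2. Molinari, C., Massias, M., Rosasco, L., Villa, S.: Iterative regularization for convex regularizers. In: Proceedings of AISTATS (2021)
3. Molinari, C., Peypouquet, J.: Lagrangian penalization scheme with parallel forward–backward splitting. J. Optim. Theory Appl. **177**, 413–447 (2018)
4. Chen, G., Teboulle, M.: A proximal-based decomposition method for convex minimization problems. Math. Program. **64**, 81–101 (1994)
5. Frankel, P., Peypouquet, J.: Lagrangian-penalization algorithm for constrained optimization and variational inequalities. Set-Valued Var. Anal. **20**, 169–185 (2012)
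6. Brézis, H., Lions, P.L.: Produits infinis de résolvantes. Isr. J. Math. **29**, 329–345 (1978)
7. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer, Cham (2016)
8. Davis, D.: Convergence rate analysis of primal-dual splitting schemes. SIAM J. Optim. **25**, 1912–1943 (2015)
9. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: Proceedings of COLT (2020)
10. Cai, Y., Oikonomou, A., Zheng, W.: Finite-time last-iterate convergence for learning in multi-player games. In: Advances in Neural Information Processing Systems 35 (2022)
11. Liu, K., Hu, J.: Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305 (2026)
12. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905–1921 (2020)
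13. Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
14. Dafermos, C.M., Slemrod, M.: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97–106 (1973)
15. Gromov, M.: Almost flat manifolds. J. Differ. Geom. **13**, 231–241 (1978)
16. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
17. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
18. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
19. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
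20. O'Connor, D., Vandenberghe, L.: On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. Math. Program. **179**, 85–108 (2020)
21. Delsarte, P., Goethals, J.M., Seidel, J.J.: Spherical codes and designs. Geom. Dedicata **6**, 363–388 (1977)
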